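# Optimal-Size Certificates for Interpretable ReLU-MLPs: XORs of Few Sums of Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoukasian and Kratsios train ReLU networks that come with a logical certificate: an XOR of $m$ sums of products (SOPs), called stages. The compiled network has two neurons for each product term, and they bound the number of terms by $2^n$ for each stage on $n$ variables. We determine how far this bound can be lowered.

One stage may need $2^{n-1}$ terms. We show that every Boolean function is exactly the XOR of **two** SOPs with $O(2^n/n)$ terms in total, which is the optimal order. The best published bound we know for this form is $9\cdot2^{n-5}$.

We then prove that, for $2\le m\le 2^{o(n)}$, almost every function needs
$$\Bigl(2+\frac1{m-1}-o(1)\Bigr)\frac{2^n}{n}$$
terms. This exceeds the counting bound, whose constant is $1.709\ldots$. A second construction matches it once $m\ge 9\sqrt{n\ln n}$, so in that range the worst-case size is $(2+o(1))2^n/n$. The bounds transfer to the compiled networks.

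## 1 Introduction

A certificate helps to interpret a model only if it is small enough to inspect. The algorithm Macchiato of Ghoukasian and Kratsios [GK26] returns a circuit $G_1\oplus\cdots\oplus G_m$, in which each stage $G_t$ is an SOP on at most $K$ of the $B$ input bits. It compiles this circuit into a ReLU-MLP with layer widths $(2B,2P,2m,m,1)$, where $P$ is the total number of product terms. Thus $P$ controls both the length of the certificate and the width of the network. The estimate in [GK26] is $P\le m2^K$, which gives width $O(mB)$ when $K\le\log_2B$.

For a single SOP, parity shows that this estimate is tight up to a factor of two. The outer XOR allows something more: one stage may make errors on purpose, provided that another cancels them. Our **objective** is to find how many terms this saves, and how many stages it takes.

### 1.1 Main Contributions

**Two stages give the optimal order.** Algorithm 1 writes any function of $n$ bits as the XOR of two SOPs with $O(2^n/n)$ terms (Theorem 4).

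**A lower bound beyond counting.** There are $3^n$ terms, so a certificate of size $P$ is a $P$-subset of a set of size $m3^n$. For $m=2^{o(n)}$, counting these subsets gives the constant $1/\log_2(3/2)=1.709\ldots$ in front of $2^n/n$. Theorem 6 raises it to $2+1/(m-1)$, and also covers certificates that are only approximately correct.

**The sharp constant.** Algorithm 2 attains the constant $2$ with $O(\sqrt{n\log n})$ stages (Theorem 5). No bounded number of stages attains it, and no subexponential number improves it (Corollary 7).

**Network width.** Any output of Macchiato can be recoded, without changing a prediction, so that the bound on its product layer falls by a factor of order $K$. In the worst case no recoding gains more (Corollary 8).

### 1.2 Related Work

#### 1.2.1 Connections to Logic Minimization

The XOR of two SOPs is known in logic synthesis as the AND-OR-EXOR form. Dubrova, Miller and Muzio [DMM95] bounded its size by $5\cdot2^{n-4}$, and Debnath and Sasao [DS97] by $9\cdot 2^{n-5}$.

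By results of Korshunov and Kuznetsov, the shortest SOP of a random function has $\Theta(2^n/(\log n\log\log n))$ terms; see Pippenger [Pip03]. Writing $f=g\oplus(f\oplus g)$ with $g$ random gives the same upper bound for two stages and every $f$. Theorem 4 improves on this stronger baseline as well.

#### 1.2.2 Connections to Covering Constructions

Covering the cube by unit spheres goes back to Lupanov [Lup61]. Kirichenko [Kir05] obtained exclusive sums of $O(2^n\log n/n)$ products by letting one term set the values at the lower neighbors of a point, and correcting the damage layer by layer. With the asymmetric covering codes of [CEK02], that scheme gives $O(2^n/n)$ terms. It uses one stage per term, or, after an easy modification, one per layer.

Blais and Tan [BT15] approximated every function by an SOP with $O_\varepsilon(2^n/\log n)$ terms. To obtain approximators of small width, they covered the cube by Hamming balls and gave up the interiors.

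We borrow Kirichenko's terms and Blais and Tan's balls. The new steps are a way to cancel all errors with only two stages, and a way to use upper and lower neighbors at the same time.

#### 1.2.3 Connections to Extremal Set Theory

Our lower bound uses the Kruskal–Katona theorem and the witness-set argument of Kushilevitz, Linial, Rabinovich and Saks [KLRS96]. It also uses a random-chain argument in the style of Lubell [Lub66], and a greedy encoding in the style of Kleitman and Winston [KW82].

### Paper Organization

Section 2 fixes notation, Section 3 gives the algorithms, and Section 4 states the results. Section 5 lists what remains open. The appendices contain all proofs.

## 2 Problem Setting and Preliminaries

### 2.1 Certificates and Their Size

A *term* is a conjunction of literals, and we identify it with the subcube it defines. An SOP is a disjunction of terms. The empty SOP is zero.

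**Definition 1 (Certificates).** An *$m$-stage certificate* is an expression $G_1\oplus\cdots\oplus G_m$ in which each $G_t$ is an SOP. Its *size* is the sum of the numbers of terms of the $G_t$.

For $f:\{0,1\}^n\to\{0,1\}$, let $P_{m,\varepsilon}(f)$ be the least size of an $m$-stage certificate that differs from $f$ on at most $\varepsilon2^n$ inputs. Let $P_m(n)=\max_f P_{m,0}(f)$.

### 2.2 Notation and Standard Facts

We write $N=2^n$, $|x|$ for Hamming weight, and $h$ for binary entropy in bits. The point $x^{\oplus S}$ is $x$ with the coordinates in $S$ flipped. The subcube through $x$ with free coordinates $A$ is
$$[x;A]=\{x^{\oplus S}:S\subseteq A\}.$$
A *down-set* is a family of subsets of $[n]$ that is closed under taking subsets.

**Fact 2 (Kabatyanskii and Panchenko [KP88]).** As $n\to\infty$, the cube $\{0,1\}^n$ can be covered by $(1+o(1))2^n/(n+1)$ Hamming balls of radius one.

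**Fact 3 (Kruskal [Kru63], Katona [Kat68]).** Let $s\le t\le a$ be positive integers. If a family of $t$-sets has at least $\binom at$ members, then at least $\binom as$ sets of size $s$ are contained in some member.

## 3 Combinatorial Construction of Certificates

Both algorithms use the following observation. The term $[z;A]$ contains the neighbor $z^{\oplus i}$ exactly when $i\in A$, so one term can store order $n$ entries of a truth table. The term also covers its *apex* $z$ and many points farther from $z$. These unwanted points must be cancelled by other stages.

### 3.1 Programmable Sets

Let $w$ be large and $k=\lfloor w/5\rfloor$. Draw sets $C,Z\subseteq\{0,1\}^w$ by putting each point in $C$ with probability $1/\binom wk$ and in $Z$ with probability $2/(w-k)$, all independently.

A *pair* is an element $(c,z)\in C\times Z$ with $c$ and $z$ at distance $k+1$. Let $D(c,z)$ be the set of coordinates where they differ. Define
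$$V=\bigl\{x\notin Z:\ \operatorname{dist}(x,C)\ge k,\ \ x=z^{\oplus i}\text{ for some pair }(c,z)\text{ and }i\in D(c,z)\bigr\}.$$
For $Y\subseteq V$, define the SOP
$$\Phi_Y=\bigvee_{\text{pairs }(c,z)}\bigl[z;\{i\in D(c,z):z^{\oplus i}\in Y\}\bigr].\tag{1}$$
Lemma 9 shows that $\Phi_Y$ meets $V$ exactly in $Y$. We call $V$ a *programmable set*.

### 3.2 Two-Stage Recoding

Take disjoint blocks of coordinates $I_1,\dots,I_J\subseteq[n]$, where
$$J=\Bigl\lfloor\tfrac23\log_{5/4}n\Bigr\rfloor,\qquad |I_j|=w_j=\Bigl\lfloor\tfrac n5\bigl(\tfrac45\bigr)^{j-1}\Bigr\rfloor .$$
These sizes sum to at most $n$. Draw programmable sets $V_j\subseteq\{0,1\}^{I_j}$ independently. The *height* of a point $x$ is the number of indices $j$ with $x_{I_j}\notin V_j$.

A *cell of type $j$* is a set $\{u\}\times V_j$, where $u$ assigns all coordinates outside $I_j$ and satisfies $u_{I_i}\notin V_i$ for every $i<j$. Each point of height $J$ is a cell by itself. The cells partition the cube, and the height is constant on each cell.

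To *write* a subset $\{u\}\times Y$ of a cell of type $j$, take the terms of $\Phi_Y$ and add to each the literals that fix $u$. To write a subset of a one-point cell, take its minterm or nothing.

**How Algorithm 1 works.** Writing in a cell damages only points whose height is larger by exactly one. We assign even heights to one SOP and odd heights to the other. The damage caused by either SOP then falls where the other can cancel it.

> **Algorithm 1: Two-Stage Recoding**
>
> **Input:** the truth table of $f:\{0,1\}^n\to\{0,1\}$.
>
> 1. Draw $V_1,\dots,V_J$. Let $G_0$ and $G_1$ be empty.
> 2. For $t=0,\dots,J$ and each cell $X$ of height $t$, write the set
> $$\{x\in X: f(x)\ne G_{(t+1)\bmod2}(x)\}$$
> and add the resulting terms to $G_{t\bmod 2}$.
> 3. Return $G_0\oplus G_1$.

### 3.3 Layered Recoding

Apply Fact 2 in dimension $n-1$ and take the product of the set of centers with $\{0,1\}$. This gives a set $Z_0$ of size $(1+o(1))N/n$ in which every point of the cube has a neighbor. Draw $Z_1$ and $Z_2$ by including each point with probability $q=40\ln n/n^2$, all independently.

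Put $\Delta=\sqrt{n\ln n}$, $D^{+1}(z)=\{i:z_i=0\}$ and $D^{-1}(z)=\{i:z_i=1\}$. For each integer $k$ with $|k-n/2|\le\Delta+1$, each $\sigma\in\{\pm1\}$ and each $b\in\{0,1\}$, define the stage
$$G_{k,\sigma,b}=\bigvee_{z\in Z_b,\ |z|=k}[z;A_{z,\sigma,b}]\ \ \vee\bigvee_{z\in Z_{b+1},\ |z|=k}[z;D^\sigma(z)].\tag{2}$$
The sets $A_{z,\sigma,b}\subseteq D^\sigma(z)$ are still to be chosen. Terms of the second kind are *fillers*. The *depth* of a point $x$ in this stage is $\sigma(|x|-k)$.

Call $x$ *regular* if:

1. $\bigl||x|-n/2\bigr|\le\Delta$;
2. $x$ does not have both a neighbor in $Z_1$ and a neighbor in $Z_2$;
3. in every stage where $x$ has depth at least two, it lies in a filler.

Each regular $x$ receives a *switch* $(z,\sigma,b,i)$. Set $b=1$ if $x$ has a neighbor in $Z_1$, and $b=0$ otherwise. Choose a neighbor $z=x^{\oplus i}$ in $Z_b$, and set $\sigma=|x|-|z|$. In both cases, $x$ has no neighbor in $Z_{b+1}$.

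**How Algorithm 2 works.** Each point of $Z_0$ carries one upward and one downward term. Damage now travels in both directions, so it cannot be corrected layer by layer. Instead, the fillers make it independent of the stored data. The few entries hidden by fillers when $b=0$ are stored in the stages with $b=1$.

> **Algorithm 2: Layered Recoding**
>
> **Input:** the truth table of $f$ and the set $Z_0$.
>
> 1. Draw $Z_1,Z_2$. Let $H_0$ be the XOR of the stages (2) with all $A_{z,\sigma,b}$ empty.
> 2. For each regular $x$ with $H_0(x)\ne f(x)$, take its switch $(z,\sigma,b,i)$ and insert $i$ into $A_{z,\sigma,b}$.
> 3. Add one more stage, made of the minterms at which the XOR still differs from $f$.
> 4. Return the XOR of all stages.

Both algorithms run in time polynomial in $2^n$.

## 4 Main Results

### 4.1 Upper Bounds

**Theorem 4 (Two stages).** For every $f$, Algorithm 1 returns an exact certificate of expected size at most $(250+o(1))2^n/n$. In particular, $P_2(n)=O(2^n/n)$.

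*Proof.* See Appendix A.1.

**Theorem 5 (The constant two).** For every $f$ and all large $n$, Algorithm 2 returns an exact certificate with at most $9\sqrt{n\ln n}$ stages and expected size at most $(2+o(1))2^n/n$.

*Proof.* See Appendix A.2.

In both theorems the $o(1)$ term does not depend on $f$.

### 4.2 Lower Bounds

The next result concerns uniformly random truth tables, which also define the random juntas used in the experiments of [GK26].

**Theorem 6 (Size, stages and error).** Fix $\varepsilon\in[0,1/2)$ and $\delta>0$, and put $\rho=1-h(\varepsilon)$. Let $m=m(n)$ satisfy $\log m=o(n)$, with $m\ge2$ if $\varepsilon=0$. With probability $1-o(1)$, a uniformly random $f$ satisfies
$$P_{m,\varepsilon}(f)\ \ge\ \Bigl(\rho+\frac{\rho m}{m-\rho}-\delta\Bigr)\frac{2^n}{n}.$$

*Proof.* See Appendix B.

Counting formulas allows each term to carry $n\log_2(3/2)\approx0.585n$ bits. However, typical terms are so large that $2^n/n$ of them hide one another. We show that a term which stays visible carries at most about $n/2$ bits. Near this limit, a stage must spend most of the cube on unwanted points. This accounts for the extra cost when $m$ is bounded.

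Taking $\varepsilon=0$ and combining the three theorems gives the following.

**Corollary 7 (Worst-case size).** For every fixed $m\ge2$,
$$\Bigl(2+\frac1{m-1}-o(1)\Bigr)\frac{2^n}n\le P_m(n)\le(250+o(1))\frac{2^n}n .$$
If $9\sqrt{n\ln n}\le m\le2^{o(n)}$, then
$$P_m(n)=(2+o(1))\frac{2^n}{n},$$
and the same asymptotic formula holds for $P_{m,0}(f)$ for almost every $f$.

### 4.3 Consequences for the Neural Realization

A *$K$-junta* is a function that depends on at most $K$ coordinates. After $r$ stages, Macchiato returns an XOR of $r$ such functions.

**Corollary 8 (Optimal product layer).** The following hold as $K\to\infty$, uniformly in $r$ and $B$.

(i) Every XOR of $r$ $K$-juntas on $B$ bits has a certificate with $2r$ stages and size at most $(250+o(1))r2^K/K$. It also has one with at most $9r\sqrt{K\ln K}$ stages and size at most $(2+o(1))r2^K/K$. In both, every stage is a $K$-junta.

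(ii) Let $B\ge rK$ and $\log m=o(K)$. Some XOR of $r$ $K$-juntas needs size at least $(2-o(1))r2^K/K$ with $m$ stages, and at least $(1/\log_23-o(1))r2^K/K$ with any number of stages. This holds even if the stages may use all $B$ variables.

*Proof.* See Appendix C.

Recoding does not change the function, so it preserves the statistical guarantees of [GK26]. For $K\le\log_2B$, the width bound improves from $O(rB)$ to $O(B+rB/\log B)$. When $B\ge rK$ and $9r\sqrt{K\ln K}\le m\le 2^{o(K)}$, the optimal worst-case width $2P$ of the product layer is $(4+o(1))r2^K/K$. The lower bounds apply to networks compiled from certificates, not to arbitrary ReLU networks.

## 5 Conclusion and Future Work

A second stage reduces the worst-case number of terms from $2^{n-1}$ to $\Theta(2^n/n)$. Further stages affect only the constant, which equals $2$ throughout the range $9\sqrt{n\ln n}\le m\le2^{o(n)}$. These results are asymptotic, and we claim no gain at the values $K\le10$ used in the experiments of [GK26].

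Three questions remain open. We have not found the constant for fixed $m$; for $m=2$ our bounds are $3$ and $250$. We do not know whether the constant $2$ is attained when $m\to\infty$ arbitrarily slowly. Finally, our algorithms take complete truth tables, and it would be useful to have bounds in terms of the number of specified entries of a partial table.

## Appendix A. Proofs of the Upper Bounds

### A.1 Two Stages

**Lemma 9 (Programmable sets).** In the construction of Section 3.1, $\Phi_Y$ meets $V$ exactly in $Y$, for every $Y\subseteq V$. The expected number of pairs is at most $10\cdot2^w/w$. For large $w$, we have $\mathbb E|V|\ge\frac9{25}2^w$.

*Proof.* Consider the term of (1) that belongs to $(c,z)$. Its apex lies in $Z$, hence outside $V$. Its points at distance one from $z$ lie in $Y$. Its other points are within distance $k-1$ of $c$, hence outside $V$. By the definition of $V$, every point of $Y$ lies in some term. This proves the first claim.

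The expected number of pairs is
$$2^w\binom w{k+1}\cdot\frac1{\binom wk}\cdot\frac2{w-k}=\frac{2\cdot2^w}{k+1}\le\frac{10\cdot 2^w}{w}.$$

A fixed point $x$ belongs to $V$ if the following four events occur:

- $x\notin Z$;
- no point of $C$ is within distance $k-1$ of $x$;
- some point of $C$ is at distance $k$ from $x$;
- for the first such $c$, one of the $w-k$ neighbors of $x$ at distance $k+1$ from $c$ lies in $Z$.

Since $\binom w{j-1}\le\frac14\binom wj$ for $j\le k$, a ball of radius $k-1$ has at most $\frac13\binom wk$ points. The four events can be exposed in turn using disjoint random choices. Therefore
$$\Pr[x\in V]\ge e^{-1/3}(1-e^{-1})(1-e^{-2})-o(1)\ge0.39-o(1).\qquad\square$$

*Proof of Theorem 4.* Suppose a set is written in a cell of type $j$ and height $t$. By Lemma 9, every other point covered by the new terms has its $j$-th block outside $V_j$, and it agrees with the cell elsewhere. It therefore has height $t+1$. Writing in a one-point cell covers no other point.

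Hence a point $x$ of height $t$ can be covered only by terms from its own cell or from cells of height $t-1$. The latter terms belong to $G_{(t+1)\bmod2}$, and they are all in place when the cell of $x$ is processed. The former belong to $G_{t\bmod2}$, and they cover $x$ exactly when $f(x)\ne G_{(t+1)\bmod2}(x)$. Thus $G_0\oplus G_1=f$.

There are $2^{n-w_j}\prod_{i<j}(1-|V_i|2^{-w_i})$ cells of type $j$. By Lemma 9 and the independence of the blocks, the expected size is at most
$$\sum_{j=1}^J\Bigl(\frac{16}{25}\Bigr)^{j-1}\frac{10N}{w_j}+\Bigl(\frac{16}{25}\Bigr)^JN .$$
Every block has size $\Omega(n^{1/3})$, so $w_j=(1-o(1))\frac n5(\frac45)^{j-1}$ uniformly in $j$. The sum is therefore at most
$$(50+o(1))\frac Nn\sum_{j\ge1}\Bigl(\frac45\Bigr)^{j-1}=(250+o(1))\frac Nn .$$
The remaining term is $O(Nn^{-4/3})$. $\square$

### A.2 The Constant Two

*Proof of Theorem 5.* Step 3 makes the certificate exact. The number of stages is at most $4(2\Delta+3)+1$, which is at most $9\Delta$ for large $n$.

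**Regular points are correct after Step 2.** Fix a regular point $x$ and a stage, and let $t$ be the depth of $x$ in that stage.

- If $t<0$, no term of the stage contains $x$.
- If $t=0$, a term contains $x$ exactly when $x$ is its apex.
- If $t\ge2$, a filler contains $x$.

In these three cases, Step 2 does not change the value of the stage at $x$. If $t=1$, then $x\in[z;A_{z,\sigma,b}]$ exactly when $x=z^{\oplus i}$ for some $i\in A_{z,\sigma,b}$. Only the switch of $x$ can insert this $i$.

So at $x$, Step 2 can change only the stage that holds the switch of $x$. That stage is initially zero at $x$, because $x$ has no neighbor in $Z_{b+1}$. It becomes one exactly when $H_0(x)\ne f(x)$.

**Few points are irregular.** By Hoeffding's inequality, condition 1 fails on at most a $2n^{-2}$ fraction of the cube. Condition 2 fails at a given point with probability at most $(nq)^2$.

Suppose $x$ satisfies condition 1 and has depth $t\ge2$ in some stage. Then $t\le2\Delta+1$. The number of possible apexes of a filler containing $x$ is $\binom{|x|}t$ or $\binom{n-|x|}t$, which is at least $n^2/10$ for large $n$. The probability that none of them lies in $Z_{b+1}$ is at most $e^{-qn^2/10}=n^{-4}$. A union bound over the stages shows that the expected number of irregular points is $O(N\log^2n/n^2)$.

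**Size.** The stages (2) have at most $2|Z_0|+4|Z_1|+2|Z_2|$ terms. Step 3 adds at most one term for each irregular point. The expected total is at most
$$2|Z_0|+O(N\log^2n/n^2)=(2+o(1))N/n.\qquad\square$$

## Appendix B. Proof of the Lower Bound

We bound the number of functions that have small certificates. Appendix B.2 gives a bound for all subexponential $m$, and Appendix B.3 sharpens it for fixed $m$.

### B.1 Skeletons and Down-Sets

**Lemma 10 (Skeleton).** Let $G$ be an SOP and $M\ge1$ an integer. There is a union $U$ of at most $N/M$ terms of $G$ such that every term of $G$ has at most $M$ points outside $U$. Over all $G$, at most $2^{2nN/M}$ sets $U$ arise.

*Proof.* Start with $U=\varnothing$. While some term has more than $M$ points outside $U$, add it to $U$. There are at most $N/M$ steps, and hence at most $(3^n+1)^{N/M}\le4^{nN/M}$ outcomes. $\square$

Given $U$, we now write $V$ for its complement. For $x\in V$ and $j\ge1$, put
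$$\mathcal A_x^{j}=\{A\subseteq[n]:|[x;A]\cap V|\le j\}.$$
This is a down-set that contains $\varnothing$, and it is determined by $U$.

**Lemma 11 (Levels of a down-set).** Let $1\le s\le a$. If a down-set $\mathcal A$ has fewer than $\binom as$ members of size $s$, then $|\mathcal A|\le2^a+\sum_{t<s}\binom nt$.

*Proof.* By Fact 3, $\mathcal A$ has fewer than $\binom at$ members of size $t$ whenever $s\le t\le a$. In particular, it has none of size $a$, and hence none that are larger. Sum over $t$. $\square$

### B.2 Subexponentially Many Stages

**Proposition 12.** Fix $p>0$ and let $\log m=o(n)$. At most $2^{(p/2+o(1))N}$ functions have an $m$-stage certificate of size at most $pN/n$.

*Proof.* Fix $\eta\in(0,1/10)$, and set
$$a=\lceil(\tfrac12+\eta)n\rceil,\qquad s=\lceil\eta n\rceil,\qquad M=\lceil e^{\eta^2n/2}\rceil .$$
Let $G$ be one stage and $U$ its skeleton. Call $x\in V$ *rich* if $\mathcal A_x^M$ has at least $\binom as$ members of size $s$.

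Count the pairs $(x,A)$ with $x\in V$, $A\in\mathcal A^M_x$ and $|A|=s$. Each of the $2^{n-s}\binom ns$ subcubes of dimension $s$ arises from at most $M$ such pairs. For $j<s$ we have $j<\eta n$, so $\frac{n-j}{a-j}\le2(1-\eta)$. The number of rich points is therefore at most
$$M\,2^{n-s}\binom ns\Big/\binom as\le MN(1-\eta)^s\le MNe^{-\eta^2n}.$$

If $x\in V$ is not rich, Lemma 11 gives $|\mathcal A^M_x|\le2^a+2^{h(\eta)n}\le2^{a+1}$. Hence the dictionary
$$\mathcal D(U)=\{[x;A]:x\in V\text{ is not rich},\ A\in\mathcal A_x^M\}$$
has at most $N2^{a+1}$ members. Every term of $G$ that contains a non-rich point of $V$ lies in $\mathcal D(U)$. So the function $G$ is determined by $U$, its values at the rich points, and those of its terms that lie in $\mathcal D(U)$.

Over all $m$ stages, the first two items take at most
$$m\bigl(2nN/M+MNe^{-\eta^2n}\bigr)=o(N)$$
bits. The third is a set of at most $P=\lfloor pN/n\rfloor$ members of the disjoint union of $m$ dictionaries. The base-two logarithm of the number of such sets is at most
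$$P\log_2\frac{e\,mN2^{a+1}}{P}=\bigl(p(\tfrac12+\eta)+o(1)\bigr)N .$$
Since $\eta$ was arbitrary, the claim follows. $\square$

### B.3 A Fixed Number of Stages

We need two further lemmas. The first limits the number of subcubes that meet $V$ in a single point.

**Lemma 13 (Chain inequality).** For $x\in V$, let
$$\omega(x)=1+\sum_{\varnothing\ne A\in\mathcal A^1_x}\frac{2^{|A|-1}}{\binom n{|A|}} .$$
Then $\sum_{x\in V}\omega(x)\le N$.

*Proof.* Choose a uniform point $y$ and, independently, a uniform ordering $\pi_1,\dots,\pi_n$ of the coordinates. Let $Q_t=[y;\{\pi_1,\dots,\pi_t\}]$.

For $x\in V$ and $A\in\mathcal A_x^1$ with $|A|=t\ge1$, let $E_{x,A}$ be the event that $Q_t=[x;A]$ and $x\notin Q_{t-1}$. This means that $\{\pi_1,\dots,\pi_t\}=A$, that $y$ agrees with $x$ outside $A$, and that $y$ differs from $x$ at $\pi_t$. Its probability is $2^{t-1}/\bigl(N\binom nt\bigr)$. Let $E_{x,\varnothing}$ be the event $y=x$, which has probability $1/N$.

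On $E_{x,A}$, the first subcube of the chain to meet $V$ is $[x;A]$, and it meets $V$ only in $x$. So the events are disjoint, and their probabilities sum to at most one. $\square$

The second lemma is a form of the witness-set bound of [KLRS96]. We include its proof.

**Lemma 14 (Short witnesses).** Let $\tau\ge2$ be an integer, and let $W\subseteq\{0,1\}^n$ satisfy $|W|\le\tau^2$. For all but at most $\tau$ points $x\in W$, there is a set of at most $2\tau$ coordinates on which no other point of $W$ agrees with $x$.

*Proof.* Split $W$ recursively. A part is split along a coordinate whenever each of the two values occurs there at least $\tau$ times. There are at most $\tau$ final parts, so each is cut out of $W$ by fixing fewer than $\tau$ coordinates.

In a final part, each coordinate $i$ has a value $c_i$ that occurs fewer than $\tau$ times. At most one point of the part differs from $c$ in every coordinate. For any other point $x$, fix a coordinate with $x_i=c_i$. Fewer than $\tau$ points remain, including $x$. One more coordinate separates $x$ from each of the others. $\square$

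**Proposition 15 (Counting SOP functions).** Fix $p,\alpha,\beta>0$ with $\alpha+(\sqrt\alpha+\sqrt\beta)^2>1$. Uniformly for $P\le pN/n$, at most
$$2^{\alpha nP+\beta N+o(N)}$$
functions have an SOP with at most $P$ terms.

*Proof.* Let $\tau=\lceil n^{3/4}\rceil$. Given such an SOP $G$, take its skeleton $U$ with $M=\tau^2$. The *level* of a point $x\in V$ is
$$\ell(x)=\lceil\log_2|\mathcal A_x^1|\rceil\in\{0,\dots,n\}.$$
We will describe $G$ by its terms at low levels and by its values at high levels.

**Step 1: points of high level have large weight.** We claim that, for large $n$,
$$1-\frac{\alpha n}{\ell(x)}\le\beta\,\omega(x)\qquad\text{whenever }\ell(x)>\alpha n.\tag{3}$$
For $\gamma\in[\alpha,1]$, put
$$F_d(\gamma)=\frac\alpha\gamma+\beta\Bigl(1+\frac12\sum_{s=1}^d(2\gamma)^s\Bigr).$$
These functions are continuous and increase with $d$. For $\gamma\ge1/2$ they tend to infinity. For $\gamma<1/2$, write $u=\gamma/(1-\gamma)$. By the Cauchy–Schwarz inequality, the limit is
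$$\alpha+\frac\alpha u+\frac\beta{1-u}\ \ge\ \alpha+(\sqrt\alpha+\sqrt\beta)^2>1 .$$
By compactness, there is a constant $d$ with $\min_{[\alpha,1]}F_d>1$.

Now let $\ell(x)=\ell=\gamma n>\alpha n$. For large $n$ and every $1\le s\le d$,
$$|\mathcal A^1_x|>2^{\ell-1}\ge2^{\ell-2}+\sum_{t<s}\binom nt .$$
By Lemma 11, $\mathcal A_x^1$ has at least $\binom{\ell-2}s=(\gamma^s-O(1/n))\binom ns$ members of size $s$. Hence
$$\alpha/\gamma+\beta\omega(x)\ge F_d(\gamma)-O(1/n)\ge1,$$
which proves (3).

**Step 2: anchors.** For each term $T$ of $G$, apply Lemma 14 to $T\cap V$. Call the points that have a short witness *good for $T$*. Let $X$ be the set of points of $V$ that lie in some term for which they are not good. Then $|X|\le\tau P=o(N)$, and $G=1$ on $X$.

If $T$ has a good point, choose one of least level and call it the *anchor* $x_T$. Let $R_T$ be the set of free coordinates of $T$ that belong to the witness of $x_T$. Then
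$$T=[x_T;A_T\cup R_T],\qquad A_T\in\mathcal A^1_{x_T},\qquad|R_T|\le2\tau .$$

**Step 3: a description for each threshold.** Let $\lambda\in\{0,\dots,n\}$. Call a term *low* if it has an anchor of level at most $\lambda$.

If $x\in V\setminus X$ and $\ell(x)\le\lambda$, then every term containing $x$ is low, because $x$ is good for it. So the function $G$ is determined by:

(a) $U$, $X$, $\lambda$, and the multiset of pairs $(x_T,R_T)$ over the low terms;

(b) the sets $A_T$ of the low terms, and the values of $G$ at the points of $V$ of level above $\lambda$.

There are $2^{o(N)}$ choices for (a). For $U$ this follows from Lemma 10, and for $X$ from $|X|=o(N)$. The multiset has at most $P_0=\lfloor pN/n\rfloor$ members, drawn from a set of size at most $\Omega=N(n+1)^{2\tau}$. The logarithm of the number of such multisets is at most
$$\log_2\binom{\Omega+P_0}{P_0}=O(P_0\,\tau\log n)=o(N).$$

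Given (a), there are at most $2^{c(\lambda)}$ choices for (b), where
$$c(\lambda)=\sum_{T\text{ low}}\ell(x_T)+\bigl|\{x\in V:\ell(x)>\lambda\}\bigr| .$$
The number $c(\lambda)$ is itself determined by (a).

**Step 4: choosing the threshold.** Take $\lambda$ at random, with $\Pr[\lambda\ge\ell]=\min\{1,\alpha n/\ell\}$ for $1\le\ell\le n$. Each term contributes at most $\alpha n$ to $\mathbb E\,c(\lambda)$. By (3), each point $x\in V$ contributes at most $\beta\omega(x)$. Lemma 13 now gives
$$\mathbb E\,c(\lambda)\le\alpha nP+\beta N .$$
So every $G$ has a threshold with $c(\lambda)\le\alpha nP+\beta N$. Summing over the choices for (a) that satisfy this inequality proves the proposition. $\square$

### B.4 Completion of the Proof

*Proof of Theorem 6.* Write $p^*(m)=\rho+\rho m/(m-\rho)$. We may assume that $\delta<2\rho$.

A Hamming ball of radius $\varepsilon N$ in the space of truth tables has at most $2^{(1-\rho)N}$ members. It therefore suffices to show that at most $2^{(\rho-\Omega(1))N}$ functions have an $m$-stage certificate of size at most $(p^*(m)-\delta)N/n$.

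Since $p^*(m)\to2\rho$ as $m\to\infty$, there is a constant $m_0$ such that $p^*(m)-\delta\le2\rho-\delta/2$ for all $m>m_0$. For these $m$, apply Proposition 12 with $p=2\rho-\delta/2$.

Now fix $m\le m_0$. Put $p=p^*(m)-\delta$ and $\kappa=\rho/m$, so that $0<\kappa<1$. For a small $\theta>0$, let
$$\alpha=\frac{(1+\theta)(1-\kappa)^2}{1+(1-\kappa)^2},\qquad\beta=\frac{(1+\theta)\kappa^2}{1+(1-\kappa)^2}.$$
Then $\alpha+(\sqrt\alpha+\sqrt\beta)^2=1+\theta$. There are $2^{o(N)}$ ways to choose the sizes of the $m$ stages. Applying Proposition 15 to each stage bounds the number of functions by $2^{(\alpha p+m\beta+o(1))N}$.

Since $p^*(m)=\rho\bigl(1+\frac1{1-\kappa}\bigr)$ and $m\kappa^2=\rho\kappa$,
$$\alpha p^*(m)+m\beta=(1+\theta)\,\rho\,\frac{(1-\kappa)^2+(1-\kappa)+\kappa}{1+(1-\kappa)^2}=(1+\theta)\rho .$$
Thus $\alpha p+m\beta=(1+\theta)\rho-\alpha\delta$, which is less than $\rho$ when $\theta$ is small enough. $\square$

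## Appendix C. Proof for the Neural Realization

*Proof of Corollary 8.* For (i), apply Theorem 4 or Theorem 5 to each junta, and take the XOR of all the resulting stages.

For (ii), discard empty stages. A certificate on $K$ variables is then a list of terms, each flagged according to whether it begins a new stage. So at most $(2\cdot3^K+1)^P$ functions have certificates of size at most $P$. By this count and Theorem 6, there is a function $f$ of $K$ bits such that both $f$ and $1-f$ need

- size at least $(2-o(1))2^K/K$ with $m$ stages, and
- size at least $(1/\log_23-o(1))2^K/K$ with any number of stages.

Let $H$ be the XOR of $r$ copies of $f$ on disjoint blocks of variables. Consider a certificate for $H$ of size $P$, and let $L$ be whichever of the two bounds applies to it.

For a block $j$, fix all variables outside it uniformly at random. Delete the falsified terms. Delete also each stage in which some term has become identically one; each such deletion complements the output. What remains is a certificate for $f$ or $1-f$ with no more stages than before. It therefore has at least $L$ terms, and each of them has a literal in block $j$.

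A term with literals in $t\ge1$ blocks can remain only when $j$ is one of those blocks, and then with probability at most $2^{-(t-1)}$. Taking expectations and summing over $j$ gives
$$rL\le P\cdot\max_{t\ge1}t\,2^{-(t-1)}=P.\qquad\square$$
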